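# Positivity and rigidity in random partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which complex Miwa variables the Schur measure has nonnegative weights. If one set of variables is finite and nonzero, and the other has an entire generating series, we show that this happens only when the two sets are complex conjugate up to a dilation. The growth condition can be dropped if the weights stay nonnegative over an interval of the scaling parameter, and then the limit shape has no edge of odd order. For two infinite sets we obtain the same rigidity, provided that the weights are nonnegative at every value of the scaling parameter and the one-box weight is nonzero. We also find all specializations that pair positively with that of a z-measure of non-integer parameter. This gives an infinite-dimensional extension of the complementary series.

## 1 Introduction

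Random partitions share their limit laws with random matrices, the first instance being the Tracy–Widom law for the Plancherel measure [2]. Many such results fit into the Schur measure [14], which gives a partition $\lambda$ the weight $s_\lambda(t)s_\lambda(\tilde t)$, where $t$ and $\tilde t$ are two sequences of Miwa variables. Tuning these variables produces the higher-order Tracy–Widom laws at the edge [3, 10].

The determinantal formulas for the Schur measure hold for complex parameters, but they describe a random partition only if the weights are nonnegative. Two general ways to ensure this are in use [3]. Either both factors are nonnegative, a case classified by the Edrei–Thoma theorem [1, 6, 15], or they are complex conjugate, which is called the Hermitian case. For the two-parameter family of z-measures, all nonnegative cases are known, and they include a complementary series of neither kind [5]. In the other direction, Bocini and Stéphan [4] found negative weights, and densities outside $[0,1]$, in a fermion chain with two hopping terms. We know of no earlier classification for general pairs, even with finitely many variables.

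The question arises in the work of Kimura and Zahabi [10]. They keep $t$ and $\tilde t$ independent in their analysis of the wave function, scale them as $(t/\epsilon,\tilde t/\epsilon)$, and find Airy functions of every order. Odd orders require $t\ne\tilde t$, and they propose to study the kernel in that regime. How far can the two sets be separated while the measure remains a probability measure?

We call $(t,\tilde t)$ *positive* if $s_\lambda(t)s_\lambda(\tilde t)\ge0$ for all $\lambda$. We call it *Hermitian* if, for some $c\ge0$,
$$t_n=c^n\,\overline{\tilde t_n}\qquad\text{for all }n\ge 1 .$$
Hermitian pairs are positive. Our results concern the converse.

- **Theorem A.** Let $\tilde t\neq0$ be finitely supported. A positive pair is Hermitian if $\sum t_nz^n$ is entire. No condition on $t$ is needed if $(t/\epsilon,\tilde t/\epsilon)$ is positive for an interval of $\epsilon$.
- **Theorem B.** For arbitrary sequences with $t_1\tilde t_1\ne0$, positivity for all $\epsilon>0$ forces the pair to be Hermitian.
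- **Theorem C.** For $\tilde t_n=a/n$ with $a\notin\mathbb Z$, we list all positive pairs. For real $a$, the list involves an arbitrary probability measure.

For $\tilde t=(1,0,0,\dots)$, the first assertion of Theorem A is Edrei's theorem that $e^{\gamma z}$ is the only normalized zero-free entire function with totally nonnegative coefficients. We use that theorem in the proof. The general case says that a zero-free entire function of finite order with $f(0)=1$ is determined among zero-free entire functions, up to dilation, by the phases of its Toeplitz minors.

We begin by fixing notation and deriving a bound that positivity imposes on the wave function. A saddle point analysis of this bound settles the case of two finite sets. We then use characters of the symmetric group to control the width of the diagram, which forces $t$ to be finite and leads to Theorem A. After proving Theorem B, we treat the z-measure example and the limit shape.

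## 2 Schur measure with complex parameters

For a complex sequence $t=(t_n)_{n\ge1}$ we define
$$P(z)=\sum_{n\ge1}t_nz^n,\qquad f(z)=e^{P(z)}=\sum_{n\ge 0}h_nz^n,\qquad p_n=nt_n,\qquad s_\lambda(t)=\det(h_{\lambda_i-i+j}).$$
The series are formal unless stated otherwise. The corresponding objects for $\tilde t$ are $Q$, $g$ and $\tilde p_n$. We say that $\tilde t$ has *degree* $d\ge1$ if $Q$ is a polynomial of degree $d$. The content of a box $\square=(i,j)$ is $c(\square)=j-i$. We refer to [12] for standard identities of symmetric functions.

Both positivity and the Hermitian property are invariant under
$$(t_n,\tilde t_n)\mapsto(u^nt_n,\;v^n\tilde t_n),\qquad u,v\in\mathbb C,\quad uv>0.\tag{2.1}$$

The Edrei–Thoma theorem [1, 6, 15] states that $s_\lambda(t)\ge0$ for all $\lambda$ if and only if
$$f(z)=e^{\gamma z}\prod_i\frac{1+\beta_iz}{1-\alpha_iz},\qquad \alpha_i,\beta_i,\gamma\ge0,\quad\sum_i(\alpha_i+\beta_i)<\infty.\tag{2.2}$$

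*From here to the end of Section 6.2, the pair $(t,\tilde t)$ is positive and $\tilde t$ has degree $d$.* By the Cauchy identity,
$$\mu_q(\lambda)=\frac{q^{|\lambda|}s_\lambda(t)s_\lambda(\tilde t)}{Z(q)},\qquad Z(q)=\exp\sum_{n\le d}\frac{p_n\tilde p_n}{n}q^n,$$
is then a probability measure for every $q>0$. We denote its expectation by $\langle\cdot\rangle$. Since $Z$ is entire and has no zeros, the expectation of an observable of at most exponential growth in $|\lambda|$ extends to an entire function of $q$. For example,
$$\langle|\lambda|\rangle=\sum_{n\le d}p_n\tilde p_n\,q^n.\tag{2.3}$$

## 3 Wave function analysis

We now express the mean profile of the diagram through the wave function and its modes,
$$\mathsf J(z)=\frac{f(z)}{g(q/z)}=\sum_{x\in\mathbb Z}J(x)z^x,\qquad \frac1{\mathsf J(z)}=\sum_{x\in\mathbb Z}\tilde J(x)z^{-x}.$$
Let $X(\lambda)=\{\lambda_i-i+\frac12\}_{i\ge1}$. On the diagonal, Okounkov's formula for the kernel [14] reads
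$$\mu_q\big(x-\tfrac12\in X(\lambda)\big)=\sum_{y\ge x}J(y)\tilde J(y),\qquad x\in\mathbb Z.\tag{3.1}$$
Each Taylor coefficient in $q$ involves only finitely many $t_n$. Hence (3.1) holds as an identity of power series in $q$ for any $t$.

Consider the Laurent polynomial
$$C_\lambda(w)=\sum_{x\in\mathbb Z}\big(\mathbf 1_{x-\frac12\in X(\lambda)}-\mathbf 1_{x+\frac12\in X(\lambda)}\big)w^x=1+(w-2+w^{-1})\sum_{\square\in\lambda}w^{c(\square)}.\tag{3.2}$$
The second expression follows by adding boxes one at a time. By (3.1), its expectation is
$$\Phi(w;q):=\langle C_\lambda(w)\rangle=[z^0]\,\frac{\mathsf J(wz)}{\mathsf J(z)}=\sum_{m\ge0}a_m(w)\,b_m(w)\,q^m,\tag{3.3}$$
where
$$a_m(w)=[z^m]\frac{f(wz)}{f(z)},\qquad b_m(w)=[z^m]\frac{g(z)}{g(z/w)}.$$
Because $\mu_q$ is a probability measure, (3.2) gives
$$|\Phi(w;q)-1|\le|w-1|^2\,\langle|\lambda|\rangle\qquad(|w|=1,\ q>0).\tag{3.4}$$

## 4 Saddle point analysis

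In this section $t$ also has finite degree, say $e\ge1$. The constant term in (3.3) is then an integral over a circle, and we compare its growth in $q$ with (3.4).

### 4.1 Leading coefficients

Put $q=r^{d+e}$, $z=r^d\zeta$ and $w=\exp(\mathrm is/r^{de})$ with $s$ real. As $r\to\infty$,
$$\Phi\longrightarrow\oint\frac{\mathrm d\zeta}{2\pi\mathrm i\zeta}\exp\big(\mathrm is(p_e\zeta^e+\tilde p_d\zeta^{-d})\big).$$
The limit is not constant in $s$, since its coefficient of $(\mathrm is)^{d+e}$ is $p_e^d\tilde p_d^e/(d!\,e!)$. On the other hand, (2.3) and (3.4) give
$$\Phi-1=O\big(r^{(d+e)\min(d,e)-2de}\big),$$
which tends to zero unless $e=d$. Hence $e=d$, and (2.3) shows that $t_d\tilde t_d>0$. By (2.1) we may assume $t_d=\tilde t_d=1$.

### 4.2 Lower coefficients

Suppose that $\tilde t\ne\bar t$. Let $m$ be the largest index with $\eta:=\tilde t_m-\bar t_m\ne0$, so that $0<m<d$. Taking $z=re^{\mathrm i(\phi-\psi)}$ in (3.3), we have
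$$\Phi(e^{2\mathrm i\psi};r^2)=\int_0^{2\pi}\frac{\mathrm d\phi}{2\pi}\exp\big(\mathrm i\psi r^d\,U(\phi,1/r,\psi)\big),$$
$$U(\phi,y,\psi)=\sum_{n=1}^d\frac{2\sin n\psi}{\psi}\,y^{d-n}\big(t_ne^{\mathrm in\phi}+\tilde t_ne^{-\mathrm in\phi}\big).$$
The function $U$ is entire, and $U(\phi,0,\psi)=4\psi^{-1}\sin(d\psi)\cos(d\phi)$. Its critical points $\phi_j=\pi j/d$, $0\le j<2d$, are nondegenerate. They therefore continue holomorphically to $(y,\psi)$ near $(0,0)$, with critical values
$$U_j(y,\psi)=\sum_{k\ge0}u_{jk}(\psi)\,y^k.$$
We fix $\psi\in(0,\pi/d)$ so small that $|\psi u_{jd}(\psi)|<\pi/4$ for all $j$. This choice will prevent cancellation between saddle points.

Move the contour to $\phi=x-\mathrm i\sin(dx)$, with $x$ real. There
$$\operatorname{Im}\cos(d\phi)=\sin(dx)\,\sinh\big(d\sin(dx)\big),$$
which is positive except for double zeros at the points $\phi_j$. For large $r$, the part of the contour outside small fixed discs around these points contributes $O(e^{-\mathrm{const}\cdot r^d})$. Inside each disc we move the path through the perturbed critical point, which is uniformly nondegenerate. The saddle point formula gives
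$$\Phi(e^{2\mathrm i\psi};r^2)=\big(8\pi d^2r^d\sin (d\psi)\big)^{-1/2}\sum_{j=0}^{2d-1}\big(\kappa_j+o(1)\big)e^{\Pi_j(r)},\tag{4.1}$$
where
$$\Pi_j(r)=\mathrm i\psi\sum_{k<d}u_{jk}r^{d-k},\qquad \kappa_j=\exp\Big(\mathrm i\psi u_{jd}-(-1)^j\frac{\mathrm i\pi}4\Big),\qquad\operatorname{Re}\kappa_j>0.$$

Next we compute $\operatorname{Re}\Pi_j$. If $\tilde t$ is replaced by $\bar t$, then $U$ and its critical values are real for real arguments. Restoring $\tilde t$ adds $2\psi^{-1}\sin(m\psi)\,\eta\,y^{d-m}e^{-\mathrm im\phi}+O(y^{d-m+1})$ to $U$. The resulting displacement of the critical point changes the critical value only by $O(y^{2(d-m)})$. Thus
$$\operatorname{Re}\Pi_j(r)=-2\sin(m\psi)\operatorname{Im}\big(\eta e^{-\mathrm i\pi mj/d}\big)\,r^m+O(r^{m-1}).$$
The coefficients of $r^m$ sum to zero over $j$. They cannot vanish for both $j=0$ and $j=1$, because $e^{-\mathrm i\pi m/d}$ is not real. So at least one is positive.

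Let $R(r)$ be the polynomial among the $\operatorname{Re}\Pi_j(r)$ that is largest for large $r$. It grows like a positive multiple of $r^m$. The $\Pi_j$ have no constant term, so those with $\operatorname{Re}\Pi_j\neq R$ are negligible in (4.1). After collecting equal exponents, the sum in (4.1) becomes
$$e^{R(r)}\Big(\sum_l\kappa'_l\,e^{\mathrm i\Theta_l(r)}+o(1)\Big).$$
Here $\operatorname{Re}\kappa_l'>0$, and the $\Theta_l$ are distinct real polynomials without constant term. The mean square of the sum over $l$ on $[T,2T]$ tends to $\sum_l|\kappa'_l|^2>0$. Hence $\Phi$ exceeds every power of $r$ along a sequence, contradicting (3.4).

We conclude that $\tilde t=\bar t$. Including the case $t=0$, which corresponds to $c=0$, we have shown the following.

**Proposition 1.** *A positive pair with $\tilde t$ of finite degree and $t$ finitely supported is Hermitian.*

## 5 Character analysis

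We return to an arbitrary sequence $t$, and estimate the width $L=\max(\lambda_1,\lambda_1')$ of the diagram. The use of normalized characters for this purpose goes back to Vershik and Kerov [16]. We multiply them as in Ivanov and Kerov [9].

### 5.1 Expectation of characters

For $\pi\in\mathfrak S_k$ and $|\lambda|=n$, put
$$\Sigma_\pi(\lambda)=\frac{n!}{(n-k)!}\,\frac{\chi^\lambda(\pi)}{\dim\lambda},$$
with $\Sigma_\pi(\lambda)=0$ if $n<k$. Equivalently, $\Sigma_\pi(\lambda)$ is the scalar by which $\sum_\iota\iota\pi\iota^{-1}$ acts in the representation $\lambda$, where $\iota$ runs over the injections $\{1,\dots,k\}\to\{1,\dots,n\}$.

Write $p_\sigma$ for the product of $p_{|C|}$ over the cycles $C$ of $\sigma$. The Frobenius formula and the orthogonality of characters give
$$\sum_{|\lambda|=n}\Sigma_\pi(\lambda)s_\lambda(t)s_\lambda(\tilde t)=\frac1{(n-k)!}\sum_{\sigma\in\mathfrak S_n}\tilde p_\sigma\,p_{\pi\sigma}.$$
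Let $\tau\in\mathfrak S_k$ be the first return map of $\sigma$ to $\{1,\dots,k\}$, and let $l_i\ge1$ be the return time of $i$. Then $\pi\sigma$ has return map $\pi\tau$ and the same return times. The cycles avoiding $\{1,\dots,k\}$ are common to $\sigma$ and $\pi\sigma$.

Given $\tau$ and $l$, the intermediate points can be chosen in $(n-k)!/(n-|l|)!$ ways, where $|l|=\sum_i l_i$. The sum over the common cycles then produces the factor $Z(q)$. With $l(C)=\sum_{i\in C}l_i$, we obtain
$$\langle\Sigma_\pi\rangle=\sum_{\tau\in\mathfrak S_k}\ \sum_{l_1,\dots,l_k\ge1}q^{|l|}\prod_{C\text{ cycle of }\tau}\tilde p_{l(C)}\prod_{C\text{ cycle of }\pi\tau}p_{l(C)}.\tag{5.1}$$

In a nonzero term, every cycle of $\tau$ has $l(C)\le d$. So $l_i\le d$ for all $i$, and $l_i=d$ forces $\tau(i)=i$. Therefore (5.1) is a polynomial in $q$ of degree at most $dk$, and
$$[q^{dk}]\langle\Sigma_\pi\rangle=\prod_{C\text{ cycle of }\pi}\hat p_{|C|},\qquad\hat p_j:=p_{dj}\,\tilde p_d^{\,j}.$$

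For $|\nu|=k$, the observable $\frac1{k!}\sum_\pi\chi^\nu(\pi)\Sigma_\pi(\lambda)$ is nonnegative. Indeed, it is a nonnegative multiple of the multiplicity of $\nu$ in the restriction of $\lambda$ to $\mathfrak S_k$. The coefficient of $q^{dk}$ in its expectation is thus nonnegative. This coefficient is $s_\nu$ evaluated at the power sums $\hat p_j$, so the Edrei–Thoma theorem applies.

**Proposition 2.** *For a positive pair with $\tilde t$ of degree $d$, the series $\hat f(z)=\exp\sum_{j\ge1}\hat p_jz^j/j$ has the form (2.2).*

### 5.2 Width of the diagram

Assume now that $t_{3d}=0$. In a nonzero term of (5.1), each 3-cycle of $\pi$ contains a point with $l_i\le d-1$. Otherwise $\tau$ would fix its three points, and it would be a cycle of $\pi\tau$ with the factor $p_{3d}=0$. Hence
$$\deg\langle\Sigma_\pi\rangle\le dk-\#\{\text{3-cycles of }\pi\}.\tag{5.2}$$

The power $\Sigma_{(123)}^r$ comes from a sum over $r$ ordered triples in $\{1,\dots,n\}$. Sort the terms by the pattern of coincidences among the $3r$ entries. The number of patterns depends only on $r$, and a pattern with $3r-j$ distinct entries contributes $\Sigma_\pi$ for some $\pi\in\mathfrak S_{3r-j}$.

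A connected cluster of $b\ge2$ overlapping triples contributes at least $b-1\ge b/2$ to $j$. So at least $r-2j$ triples meet no other triple, and they are 3-cycles of $\pi$. By (5.2),
$$\deg\langle\Sigma_{(123)}^r\rangle\le\max_{j\ge0}\big(d(3r-j)-\max(0,r-2j)\big)\le\big(3d-\tfrac12\big)r.$$

The classical formula for the character of a 3-cycle gives
$$\Sigma_{(123)}(\lambda)+3\binom{|\lambda|}2=3\sum_{\square\in\lambda}c(\square)^2\ge(L-1)^3.$$
Also $\langle|\lambda|^{2r}\rangle=O(q^{2dr})$ by the formula for $Z$, and $2d\le 3d-\frac12$. Minkowski's inequality for even $r$ now bounds all moments of $L$.

**Proposition 3.** *For a positive pair with $\tilde t$ of degree $d$ and $t_{3d}=0$, and for every $k\geq 1$,*
$$\langle L^k\rangle=O(q^{d'k})\quad\text{as }q\to\infty,\qquad d':=d-\tfrac16.$$

## 6 Rigidity of the Schur measure

Let $\delta=\gcd\{n:\tilde t_n\ne0\}$. We will turn the strict inequality $d'<d$ into the vanishing of the higher Miwa variables. Below, $\operatorname{ord}$ denotes the order of vanishing at $s=0$.

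### 6.1 Truncation of the Miwa variables

We first show that, for some constant $K$,
$$\operatorname{ord}b_m(e^s)\le\frac md+K\qquad\text{for all large }m\in\delta\mathbb Z.\tag{6.1}$$
Expand $g(z)/g(e^{-s}z)=\sum_kB_k(z)s^k/k!$. Then $B_0=1$ and $B_{k+1}=zQ'B_k-zB_k'$, so $B_k$ is a polynomial of degree $dk$. Write $B_k=\tilde p_d^{\,k}\sum_{j}y_j(k)z^{dk-j}$, with $y_j=0$ for $j<0$. The recursion becomes
$$\tilde p_d\,\big(y_j(k+1)-y_j(k)\big)=\sum_{i=1}^{d-1}\tilde p_{d-i}\,y_{j-i}(k)-(dk+d-j)\,y_{j-d}(k).$$
By induction on $j$, each $y_j(k)$ is a polynomial in $k$.

Fix a multiple $a$ of $\delta$, and suppose that $y_j$ is the zero polynomial for all $j\equiv-a\pmod d$. Taking $s=\log2$, we would get
$$\sum_{\zeta^d=1}\zeta^{-a}e^{W(\zeta z)}=0,\qquad W(z)=Q(z)-Q(z/2).$$
Two polynomials $W(\zeta z)$ coincide only if the values of $\zeta^\delta$ agree, and then the coefficients $\zeta^{-a}$ agree too. This contradicts the linear independence of exponentials of distinct polynomials vanishing at $0$.

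So for some $j\equiv-a$ we have $y_j(k)\ne0$ for all large $k$. This gives $\operatorname{ord}b_m(e^s)\le(m+j)/d$ for all large $m\equiv a\pmod d$, and (6.1) follows.

Now assume $t_{3d}=0$, and let $\omega^\delta=1$. Then $b_m(\omega w)=b_m(w)$. Since $\deg B_k=dk$, formula (3.3) gives
$$[s^k]\,\Phi(\omega e^s;q)=\sum_{m\le dk}q^m\,[s^k]\big(a_m(\omega e^s)\,b_m(e^s)\big).$$
The coefficients of $C_\lambda$ lie in $\{0,\pm1\}$ and are supported in $[-L,L]$. By Proposition 3, the left side is therefore bounded in modulus by $\langle(2L+1)L^k\rangle=O(q^{d'(k+1)})$. The terms with $m>d'(k+1)$ must vanish, that is,
$$\operatorname{ord}\big(a_m(\omega e^s)\,b_m(e^s)\big)\ge\frac m{d'}-1.$$
Comparing with (6.1), we get $\operatorname{ord}a_m(\omega e^s)\ge2$ for all large $m\in\delta\mathbb Z$. Since $a_m(e^s)=p_ms+O(s^2)$ for $m\ge1$, there is an integer $m_0$ such that
$$t_m=0\quad\text{and}\quad a_m(\omega)=0\qquad\text{for all }m\ge m_0,\ m\in\delta\mathbb Z,\ \omega^\delta=1.\tag{6.2}$$

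If $\delta=1$, this says that $P$ is a polynomial. In general, take $\omega=e^{2\pi\mathrm i/\delta}$ and put $\Delta_j(z)=P(\omega^{j+1}z)-P(\omega^jz)$. The second equality in (6.2) says that
$$\sum_{j=0}^{\delta-1}e^{\Delta_j(z)}\quad\text{is a polynomial of degree less than }m_0.\tag{6.3}$$
If $\Delta_0=0$, then $t$ is supported on $\delta\mathbb Z$, and again $P$ is a polynomial by (6.2).

### 6.2 One finite set of parameters

It remains to verify $t_{3d}=0$ and $\Delta_0=0$. We do so in two situations.

*Suppose that $P$ is entire.* Then $\hat f$ is entire and has no zeros. Proposition 2 gives $\hat f=e^{\gamma z}$, so $t_{3d}=0$.

Borel's theorem states that exponentials of distinct entire functions vanishing at $0$ are linearly independent over $\mathbb C[z]$; see [17, Ch. 1]. After equal terms in (6.3) are collected, a nonzero $\Delta_j$ would occur with a positive integer coefficient, which is impossible. Hence $\Delta_0=0$.

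*Suppose instead that $(\theta t,\theta\tilde t)$ is positive for all $\theta$ in an open interval $I\subset(0,\infty)$.* Proposition 2 for this pair, followed by a dilation of $z$, shows that $\hat f^{\,\theta}$ has the form (2.2). The residues of $\theta\hat f'/\hat f$ are thus integers for all $\theta\in I$. So there are no zeros or poles, and $t_{3d}=0$.

We now have (6.2) and (6.3) for each $\theta\in I$. As $I$ is uncountable, infinitely many $\theta$ share the same $m_0$. For $m\ge m_0$, the coefficient of $z^m$ in $\sum_je^{\theta\Delta_j}$ is a polynomial in $\theta$ with infinitely many zeros, so it vanishes identically. Therefore $\sum_j\Delta_j^k$ has degree less than $m_0$ for every $k$. It is also divisible by $z^k$, so it is zero for all $k\ge m_0$. A Vandermonde determinant over the field $\mathbb C((z))$ shows that all $\Delta_j$ vanish.

In each situation $P$ is a polynomial, and Proposition 1 completes the proof of our main result.

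**Theorem A.** *Let $\tilde t$ have finite degree $d\ge1$, and let $t$ be any complex sequence. The pair $(t,\tilde t)$ is Hermitian under each of the following assumptions:*

1. *$(t,\tilde t)$ is positive, and $\sum t_nz^n$ is entire.*
2. *$(t/\epsilon,\tilde t/\epsilon)$ is positive for all $\epsilon$ in a nonempty open subinterval of $(0,\infty)$.*
3. *$(t,\tilde t)$ is positive, $t_{3d}=0$, and $\gcd\{n:\tilde t_n\ne0\}=1$.*

Positivity at a single $\epsilon$ is not sufficient by itself. For $f=1/(1-z)$ only one-row partitions occur, and the pair is positive whenever all $\tilde t_n\ge0$.

### 6.3 Two infinite sets of parameters

We now drop the finiteness of $\tilde t$. Assume that $t_1\tilde t_1\ne0$ and that $(\theta t,\theta\tilde t)$ is positive for all $\theta>0$. The one-box partition gives $t_1\tilde t_1>0$, so by (2.1) we may take $t_1=\tilde t_1=1$. Put $u_j=\overline{\tilde t_j}$, and suppose that $n\ge2$ is the first index with $t_n\ne u_n$.

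For the hooks $\lambda=(n-k,1^k)$ with $0\le k<n$, the Frobenius formula gives
$$(-1)^ks_\lambda(\theta t)=\theta\big(t_n-r_k(\theta)\big),\qquad(-1)^ks_\lambda(\theta u)=\theta\big(u_n-r_k(\theta)\big).$$
The same polynomial $r_k$ occurs in both, because it depends only on $t_1,\dots,t_{n-1}$. It vanishes at $0$, and it has degree exactly $n-1$ because $t_1\neq0$. The identity $\sum_k(-1)^ks_{(n-k,1^k)}=p_n$ gives $\sum_kr_k=0$.

Positivity says that $(t_n-r_k)\overline{(u_n-r_k)}\ge0$ for $\theta>0$, and by continuity also for $\theta=0$. So $r_k(\theta)$ lies on the line through $t_n$ and $u_n$, outside the open segment between them. This set consists of two disjoint closed half-lines. By continuity, all the $r_k$ stay in the half-line containing $0$. Being nonconstant polynomials, they all tend to infinity in the same direction, which contradicts $\sum_kr_k=0$.

**Theorem B.** *Let $t,\tilde t$ be complex sequences with $t_1\tilde t_1\ne0$. Then $(t/\epsilon,\tilde t/\epsilon)$ is positive for every $\epsilon>0$ if and only if $(t,\tilde t)$ is Hermitian.*

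## 7 Example: z-measure and complementary series

We next determine all positive pairs with $\tilde t_n=a/n$ and $a\in\mathbb C\setminus\mathbb Z$. Here
$$g(z)=(1-z)^{-a},\qquad s_\lambda(\tilde t)=\prod_{\square\in\lambda}\frac{a+c(\square)}{\operatorname{hook}(\square)}.$$
The z-measures correspond to $f=(1-xz)^{-a'}$. For them the answer is in [5, §1], and the complementary series is the case where $a$ and $a'$ lie between the same two consecutive integers.

### 7.1 Non-real parameter

Let $a\notin\mathbb R$, and let the pair be positive. The one-box partition gives $t_1=c\bar a$ with $c\ge0$. Compare $t$ with $u_n=c^n\bar a/n$, and suppose that they first differ at $n\ge2$.

For $\lambda=(n)$ and $\lambda=(n-1,1)$ we have $s_\lambda(t)-s_\lambda(u)=\pm(t_n-u_n)$. Both $(t,\tilde t)$ and $(u,\tilde t)$ are positive, so $(t_n-u_n)s_\lambda(\tilde t)$ is real for both shapes. But the ratio of these two nonzero numbers is $(a+n-1)/((n-1)(a-1))$, which is not real. Hence $t=u$.

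### 7.2 Real parameter

Since $s_\lambda(-t)=(-1)^{|\lambda|}s_{\lambda'}(t)$, the map $(f,a)\mapsto(1/f,-a)$ preserves positivity. So let $m<a<m+1$ with $m\ge0$ an integer. Positivity then means
$$(-1)^{\#\{\square\in\lambda\,:\,c(\square)<-m\}}\,s_\lambda(t)\ge0\qquad\text{for all }\lambda.\tag{7.1}$$
We claim that this is equivalent to
$$f(z)=\prod_{i=1}^m\frac1{1-x_iz}\int\frac{\mathrm d\xi(x)}{1-xz},\tag{7.2}$$
where $x_1\ge\dots\ge x_m\ge0$ and $\xi$ is a probability measure on $[0,x_m]$. For $m=0$, $\xi$ is any probability measure on $[0,\infty)$ with finite moments, and the integral denotes its formal moment series.

*From (7.2) to (7.1).* Each $s_\lambda$ is a polynomial in finitely many moments, so by approximation we may assume that $\xi$ has finitely many atoms $x_{m+1}>\dots>x_{m+N}$. The zeros of its Cauchy transform interlace with the atoms. Padding with zeros, we obtain
$$f(z)=\prod_{i\ge1}\frac{1-y_iz}{1-x_iz},\qquad x_1\ge x_2\ge\cdots,\qquad x_{i+m}\ge y_i\ge x_{i+m+1}\quad(i\ge1).$$
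Put $x_i=y_i=0$ for $i\le0$. The formula of Goulden–Greene [8] and Macdonald [11] states that
$$s_\lambda(t)=\sum_T\prod_{\square\in\lambda}\big(x_{T(\square)}-y_{T(\square)+c(\square)}\big),$$
where $T$ runs over the semistandard tableaux of shape $\lambda$ with entries in $\mathbb Z$.

A term with $T(1,1)\le0$ vanishes. In the other terms all indices are positive. By interlacing, a factor is nonnegative if $c(\square)\ge-m$ and nonpositive otherwise. This proves (7.1).

*From (7.1) to (7.2), for $m=0$.* This step is a variant of the classical link between Hankel minors and moment sequences [7]. Given $0\le n_0<\dots<n_{k-1}$, take $\lambda_i=n_{k-i}+i-1$ for $1\le i\le k$. This shape has $\binom k2$ boxes of negative content. Reversing the rows of the Jacobi–Trudi determinant turns (7.1) into
$$\det(h_{n_i+j})_{0\le i,j<k}\ge0.\tag{7.3}$$

We show that the functional $\mathcal L(x^n)=h_n$ is nonnegative on squares of real polynomials. Let $D_k$ be the leading Hankel minors, with $D_0=1$. If all are positive, there is nothing to prove. Otherwise let $D_{r+1}$ be the first that vanishes. Then there is a monic polynomial $v$ of degree $r$ with $\mathcal L(x^jv)=0$ for $j\le r$.

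Suppose that $\mathcal L(x^nv)\ne0$, with $n>r$ minimal. Take the rows $0,\dots,r-1,n-1,n$ in (7.3), and replace the last two columns by those corresponding to $v$ and $xv$. The determinant equals $-D_r\,\mathcal L(x^nv)^2<0$, a contradiction. So $\mathcal L$ vanishes on all multiples of $v$, and reduction modulo $v$ proves the assertion.

The sequence $(h_{n+1})$ also satisfies (7.3). Thus both $(h_{i+j})$ and $(h_{i+j+1})$ are positive semidefinite. By Stieltjes' theorem [13], the $h_n$ are the moments of a measure on $[0,\infty)$, whose mass is $h_0=1$.

*From (7.1) to (7.2), for $m\ge1$.* We argue by induction, removing one pole at a time as in [1]. Shapes with at most two rows give $h_n\ge0$ and
$$h_nh_k\ge h_{n+1}h_{k-1}\qquad(n\ge k\ge1).$$
If some $h_k$ vanishes, this inequality for the first such $k$ shows that $f$ is a polynomial, say of degree $b$, with $h_0,\dots,h_b>0$. If $b\ge1$, the shapes $(b^{m+1})$ and $(b^{m+1},1)$ have the positive values $h_b^{m+1}$ and $h_b^{m+1}h_1$, although (7.1) assigns them opposite signs. So $f=1$, which has the form (7.2).

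Otherwise $h_{n+1}/h_n$ decreases to a limit $x_1\ge0$. Expanding the determinant along its first row,
$$\frac{s_{(n,\nu)}(t)}{h_n}=\sum_k(-1)^k\frac{h_{n+k}}{h_n}s_{\nu/(1^k)}(t)\ \xrightarrow{n\to\infty}\ \sum_k(-x_1)^ks_{\nu/(1^k)}(t).$$
The limit is the Schur function $s_\nu$ of the series $f_1=(1-x_1z)f$. Deleting the first row raises all contents by one, so $f_1$ satisfies (7.1) with $m-1$ in place of $m$. By induction it has the form (7.2) with $m-1$ factors. Its radius of convergence is at least $1/x_1$, and all its factors have nonnegative coefficients. Hence its parameters and the support of its measure lie in $[0,x_1]$. This proves the claim.

**Theorem C.** *Let $\tilde t_n=a/n$ with $a\notin\mathbb Z$, and let $t$ be any complex sequence. The pair is positive if and only if:*

1. *$f=(1-cz)^{-\bar a}$ for some $c\ge0$, when $a\notin\mathbb R$;*
2. *$f$ has the form (7.2), when $m<a<m+1$ with $m\ge0$;*
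3. *$1/f$ has the form (7.2), when $m<-a<m+1$ with $m\ge0$.*

The signs in (7.1) depend only on $m$. Therefore any two series of the form (7.2) with the same $m$ make a positive pair. If their parameters and supports lie in a compact subset of $[0,1)$, then both series are holomorphic and zero-free near the closed unit disc, so $Z(1)<\infty$. We obtain determinantal probability measures on partitions that depend on two arbitrary such measures $\xi,\tilde\xi$. In general they are not Hermitian. If $\xi$ has a density, then $f$ is not meromorphic, so they are not of Edrei–Thoma type either.

The z-measures also show the role of our hypotheses. The pair $t_n=1/(2n)$, $\tilde t_n=1/(3n)$ is positive for all $\epsilon\ge1$ and is not Hermitian. Thus the finiteness of $\tilde t$ is needed in Theorem A(2), and an arbitrary interval of $\epsilon$ would not suffice in Theorem B.

## 8 Limit shape and order of the edge

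We return to the scaling limit of [10]. Under assumption (2) of Theorem A, and with $t\ne0$, a transformation (2.1) with $uv=1$ gives $\tilde t=\bar t$ without changing the measure. Put
$$D(\phi)=2\operatorname{Re}\sum_nnt_ne^{\mathrm in\phi},\qquad\Omega(x)=\int_0^{2\pi}|x-D(\phi)|\,\frac{\mathrm d\phi}{2\pi}.$$
For the parameters $(t/\epsilon,\bar t/\epsilon)$, formula (3.3) gives
$$\Phi(e^{\mathrm i\epsilon s};1)\ \xrightarrow{\epsilon\to0}\ \int_0^{2\pi}e^{\mathrm isD(\phi)}\frac{\mathrm d\phi}{2\pi}.$$
Consider the measure that gives mass $\epsilon^2$ to the point $\epsilon c(\square)$ for each box of $\lambda$. By (3.2) and Lévy's continuity theorem, its mean converges weakly to $\frac12(\Omega(x)-|x|)\,\mathrm dx$. This recovers the usual Hermitian limit shape; compare [3]. The particle density is
$$\rho(x)=\frac{1-\Omega'(x)}2=\frac1{2\pi}\big|\{\phi\in[0,2\pi):D(\phi)>x\}\big|.$$
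Its right edge is $\beta=\max D$. The trigonometric polynomial $\beta-D$ is nonnegative and nonconstant, so its finitely many zeros have even order. Let $p$ be the largest of these orders.

**Corollary.** *Let $\tilde t$ have finite degree, let $t\ne0$, and suppose that $(t/\epsilon,\tilde t/\epsilon)$ is positive for an interval of $\epsilon$. Then $\rho(x)\sim C(\beta-x)^{1/p}$ as $x\uparrow\beta$, with $C>0$ and $p$ even.*

The same argument applies to $1-\rho$ at the left edge.

## 9 Discussion

We have shown that, when one set of Miwa variables is finite and the measure is positive throughout the scaling limit, the Hermitian condition is forced. An edge of odd order, as proposed in [10], would therefore need weights that are not all nonnegative, or two infinite sets of variables, or a scaling parameter confined to a set containing no interval.

Theorem A also applies to evolution in imaginary time from a domain wall, whose time slices are the pairs $((1-y)t,(1+y)t)$ with $|y|<1$. If $t$ is real, has finite degree and has at least two nonzero entries, then only the slice $y=0$ is positive. Negative weights of the kind found in [4] thus occur at every other intermediate time, for any finite hopping range.

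Several cases remain open. We do not know whether a positive pair must be Hermitian when $P$ and $Q$ are both transcendental entire functions. Nor do we know whether Theorem B holds if positivity is assumed only for all small $\epsilon$. For $\tilde t$ of degree $d\ge2$, Proposition 2 constrains the non-Hermitian partners at fixed $\epsilon$, but we have not listed them.
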